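# When the Limits to Rational Learning Cannot Be Avoided

Claude

*Autonomous unpublished manuscript*

**Abstract**

Levy (2015) exhibited an equilibrium of a repeated Bayesian game whose play never approaches that of an exact equilibrium of the true game. His game also has equilibria that do converge. We ask whether a convergent equilibrium can always be selected. With countably many types it cannot. For every discount factor we construct a four-player game in which, in *every* Bayesian equilibrium and for *every* type, actions that no equilibrium of the true game ever uses are almost surely played infinitely often. With finitely many types and public randomization it can. Every such game has an equilibrium in which learning ends in finite time, after which the play is exactly that of an equilibrium of the true game.

## 1 Introduction

Players who do not know each other's payoffs can learn about each other by playing repeatedly. [Kalai and Lehrer (1993)] proved that if types are independent and at most countably many, the play of any Bayesian equilibrium eventually resembles that of an *approximate* equilibrium of the true game. [Levy (2015)] showed that "approximate" cannot be replaced by "exact". In his example, for one of two types, the continuation play stays mutually singular to the play of every equilibrium of the true game.

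That example follows a carefully chosen calendar of ever rarer mixing stages. Nothing obliges the players to follow it, since it is also an equilibrium for everyone to play $L$ forever. This suggests a question which does not seem to have been asked:

> *Can the payoffs and the prior force exact convergence to fail, or can the failure always be removed by choosing another equilibrium?*

The answer depends on the number of types. With countably many types, failure can be forced in every equilibrium and for every type, even with public randomization, so no refinement restores convergence (Theorem 2.1). With finitely many types and public randomization, some equilibrium reaches exact equilibrium play in finite time (Theorem 2.2).

The first result also settles a question of [Levy (2015), Sec. 2], who asked whether convergence can fail for almost every type profile. Infinitely many types are needed for it: with finitely many, every equilibrium converges with positive probability (Proposition 2.3).

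The closest work to Theorem 2.2 is [Pęski (2008)] and [Pęski (2014)], where equilibrium payoffs of patient players are approximated by equilibria that reveal information finitely many times. The latter paper assumes an open set of the belief-free equilibria of [Hörner and Lovo (2009)]. Those results give sequential equilibria and describe payoff sets, which ours does not. Ours holds for all payoffs and at every discount factor.

Several ideas are borrowed. The amplification of a small error in beliefs into a much larger change in behaviour is Levy's. Auxiliary players who compute products of probabilities go back to [Bubelis (1979)]. The treatment of an informed trader through optimization over martingales follows [De Meyer (2010)], and path-independent trading costs appear in [Back (1992)]. Public randomization is used to obtain existence, in a different problem, by [Harris, Reny and Robson (1995)].

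Section 2 states the results and Section 3 outlines the example. Sections 4 and 5 construct it, and Sections 6 and 7 analyse its equilibria. Section 8 treats finitely many types. One analytic lemma is proved in the Appendix.

## 2 The Model and Results

Each of finitely many players $k$ has a finite action set $A^k$ and a finite or countable type set $T^k$. The type sets are disjoint. Types are drawn independently from full-support priors $\mu^k$, and each player learns his own. Type $\theta\in T^k$ has a stage payoff $r^\theta:\prod_jA^j\to\mathbb R$, and these payoffs are uniformly bounded.

The stages are $t=0,1,2,\dots$, actions are observed, and stage $t$ has weight $\beta^t$, where $0<\beta<1$. We put
$$B=\frac1{1-\beta}.$$
Let $H_*$ be the set of finite sequences of action profiles, and write $h|_t$ for the part of $h$ preceding stage $t$.

This game is denoted $G^\infty(\mu)$, and its Nash equilibria $\eta=(\eta^\theta)_\theta$ are called *Bayesian equilibria*. For a type profile $\vec\theta$, the *true game* $G^\infty(\vec\theta)$ is the repeated game in which $\vec\theta$ is commonly known. In the version *with public randomization*, an independent uniform signal on $[0,1]$ is added to the public history at the start of each stage.

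A profile $\sigma$ induces a distribution $P_\sigma$ on infinite sequences of action profiles. Let $P_\eta^{\vec\theta,t}$ be the distribution of the actions from stage $t$ on, given $\vec\theta$ and the public history at stage $t$. The play *converges exactly* if
$$\inf_\sigma\|P_\eta^{\vec\theta,t}-P_\sigma\|\to0,$$
where $\sigma$ ranges over the equilibria of $G^\infty(\vec\theta)$ and $\|\cdot\|$ is the total variation norm. By [Kalai and Lehrer (1993), Sec. 6], this holds almost surely if $\sigma$ may range over the $\varepsilon$-equilibria, for any $\varepsilon>0$.

**Theorem 2.1.** *For every $\beta\in(0,1)$ there is a four-player game $G^\infty(\mu)$, in which one player has countably many types and the others have one each, and a set $F$ of actions of one uninformed player, such that the following hold with or without public randomization.*

*(a) In every equilibrium of every true game, almost surely no action in $F$ is ever played.*

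*(b) Bayesian equilibria exist. In each of them, conditional on each type, actions in $F$ are almost surely played infinitely often.*

*In particular, for every Bayesian equilibrium $\eta$ and every $\vec\theta$, almost surely $P_\eta^{\vec\theta,t}\perp P_\sigma$ for all $t$ and all equilibria $\sigma$ of $G^\infty(\vec\theta)$.*

**Theorem 2.2.** *Fix $\beta$, finite type sets, and the payoffs. There are $C<\infty$ and $\lambda<1$ such that, for every prior $\mu$, the game with public randomization has a Bayesian equilibrium $\eta$ and a public stopping time $N$ with the following properties.*

*(a) $P_\eta(N>t)\le C\lambda^t$ for all $t$.*

*(b) Almost surely, $P_\eta^{\vec\theta,N}$ is determined by the public history alone, and it equals $P_\sigma$ for an equilibrium $\sigma$ of $G^\infty(\vec\theta)$ that does not use public randomization.*

**Proposition 2.3.** *With finitely many types and no public randomization, the play of every Bayesian equilibrium converges exactly with positive ex ante probability.*

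We leave open whether a finite-type game without public randomization must have an equilibrium that converges exactly with probability one. Note also that the prior in Theorem 2.1 is tailored to $\beta$; we make no claim about perturbations of it.

We will use one standard device. For $\theta\in T^k$ and a history $h$ of length $t$, let
$$w^\theta(h)=\mu^k(\theta)\prod_{u<t}\eta^\theta(h|_u)[a^k_u].$$
An *average strategy* of Player $k$ is any behavioural strategy $x^k$ with
$$x^k(h)\sum_{\theta\in T^k}w^\theta(h)=\sum_{\theta\in T^k}w^\theta(h)\,\eta^\theta(h)\quad\text{for all }h.\tag{2.1}$$
Since types are independent, facing the other players' types is the same as facing their average strategies.

## 3 Informal Overview of the Example

- A trader with private value $\theta$ may buy one unit, sell one unit, or abstain. A dealer sets a price and may charge a fee for trading. The set $F$ consists of the actions that charge the fee.

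- The dealer plays a zero-sum game with a clerk and an auditor. Whatever the discount factor, this forces the probability of a fee to be the *square root* of the probability of a trade. It also forces buying and selling to be equally likely.

- If $\theta$ is known, such balanced trade is worthless to the trader. So there is no trade and no fee.

- If $\theta$ is unknown, high types can buy while low types sell. Since fees rise with volume, it pays to spread the trades over time. We show that every equilibrium solves the same optimization problem over trading processes.

- We choose the prior so that the solution trades at stage $t$ with probability of order $1/t^2$. Trade then stops after finitely many stages, but the others never know that it has stopped. They charge the fee with probability of order $1/t$, hence infinitely often.

## 4 The Stage Game

The four players choose as follows.

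| Player | Action |
|---|---|
| trader | $a\in\{-1,0,1\}$ |
| dealer | a price and a fee, $(p,f)\in\{-2,2\}\times\{0,1\}$ |
| clerk | $(c_1,c_2,c_3)\in\{0,1\}^3$ |
| auditor | $(p',f')\in\{-2,2\}\times\{0,1\}$ and $b\in\{-1,1\}^3$ |

Let $F=\{f=1\}$, and put
$$L(p,f)=pa+f\,(|a|-c_2),\qquad e=(c_1-f,\;c_2-fc_1,\;c_3-fc_2).$$
The trader's type is a number $\theta$ with $|\theta|\le(1-\beta)/10$. The payoffs are
$$r^\theta=(\theta-p)a-f|a|+\tfrac13c_3,$$
$$r^{\rm dealer}=L(p,f)-L(p',f'),\qquad r^{\rm clerk}=-b\cdot e,\qquad r^{\rm auditor}=-r^{\rm dealer}-r^{\rm clerk}.$$
The trader gets at least $0$ by abstaining.

**Lemma 4.1.** *Consider a profile of independent mixed actions, and let $y=E[f]$.*

*(i) Each uninformed player has a reply with expected payoff $0$.*

*(ii) If the auditor has no reply with positive expected payoff, then*
$$E[c_j]=y^j\quad(j=1,2,3),\qquad E|a|=y^2,\qquad E[p]\,E[a]=2|E[a]|.$$

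*Proof.* (i) The dealer copies the distribution of $(p',f')$. The clerk chooses $E[c_j]=y^j$, which makes $E[e]=0$. The auditor copies the distribution of $(p,f)$ and chooses $b$ uniformly.

(ii) The auditor's best reply yields
$$\Big(\max_{p',f'}E[L(p',f')]-E[L(p,f)]\Big)+\sum_j|E[e_j]|.$$
All terms are nonnegative, so all vanish. Hence $E[c_j]=y^j$, and the dealer maximizes
$$p\,E[a]+f\,(E|a|-y^2).$$
This gives the claim about the price. If $E|a|>y^2$ then $y=1$, and if $E|a|<y^2$ then $y=0$. Both cases are contradictory. □

## 5 The Types and the Prior

For a sequence of trades $(a_t)$, write
$$S_t=\sum_{u<t}\beta^ua_u,\qquad S=\lim_tS_t.$$
Then $S_t$ lies in $I_t=[-B(1-\beta^t),B(1-\beta^t)]$. Let $Z$ be the countable set of values of $S$ on sequences with finitely many nonzero terms.

For $s\in I_t$, let $J_t(s)=[s-B\beta^t,s+B\beta^t]\subseteq[-B,B]$. These intervals are nested:
$$J_{t+1}(s+a\beta^t)\subseteq J_t(s)\quad\text{for }a\in\{-1,0,1\}.\tag{5.1}$$
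For a function $U$, put
$$\Delta_tU(s)=\frac{U(s+\beta^t)+U(s-\beta^t)-2U(s)}{2\beta^t}.$$
The next lemma is proved in the Appendix.

**Lemma 5.1.** *There are a strictly convex $C^1$ function $V:[-B,B]\to\mathbb R$ and a constant $K$ such that, with $\omega_t(s)=V'(s+B\beta^t)-V'(s-B\beta^t)$:*

*(i) $|V'|\le(1-\beta)/10$;*

*(ii) $\omega_t(s)\le K/(t+1)$ for $s\in I_t$;*

*(iii) $\Delta_tV(s)\ge B\,\omega_t(s)^3$ for $s\in I_t$;*

*(iv) $\liminf_{t\to\infty}t\,\Delta_tV(s)>0$ for each $s\in Z$.*

A *scheme* starting at stage $t$ chooses, at each stage $u\ge t$, a number $y_u\in[0,1]$ depending on $a_t,\dots,a_{u-1}$. The trade $a_u$ then equals $1$ and $-1$ with probability $y_u^2/2$ each, and $0$ otherwise. For $s\in I_t$, define
$$U_t(s)=\sup_{\text{schemes}}E\Big[V\Big(s+\sum_{u\ge t}\beta^ua_u\Big)-\frac23\sum_{u\ge t}\beta^uy_u^3\Big],\qquad z_t(s)=\Delta_tU_{t+1}(s).$$
Never trading shows that $U_t\ge V$. Since $V$ is Lipschitz, $\sup_{I_t}(U_t-V)\to0$.

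We will repeatedly use the function
$$g(y,z)=\tfrac13z^3-y^2z+\tfrac23y^3=\tfrac13(z-y)^2(z+2y).$$
For $y,z\ge0$ it is nonnegative, and it vanishes only when $y=z$.

**Lemma 5.2.** *For $s\in I_t$,*
$$U_t(s)=U_{t+1}(s)+\tfrac13\beta^tz_t(s)^3,\tag{5.2}$$
$$0<\tfrac12B\,\omega_t(s)^3\le\tfrac12\Delta_tV(s)\le z_t(s)\le\tfrac12\omega_t(s)<1.\tag{5.3}$$

*Proof.* The set of schemes does not depend on $s$. So $U_{t+1}$ is a supremum of convex functions, and $z_t(s)\ge0$.

Any scheme started at stage $t+1$ from $s$ or $s\pm\beta^t$ ends in $J_t(s)$. The difference quotients of $U_{t+1}$ over $[s-\beta^t,s]$ and $[s,s+\beta^t]$ therefore lie between $V'(s-B\beta^t)$ and $V'(s+B\beta^t)$. This gives $z_t(s)\le\omega_t(s)/2<1$.

Bellman's equation reads
$$U_t(s)=U_{t+1}(s)+\beta^t\max_{y\in[0,1]}\big(y^2z_t(s)-\tfrac23y^3\big).$$
Since $g\ge0$, the maximum is attained at $y=z_t(s)$, which proves (5.2).

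Iterating (5.2) and using (5.1),
$$U_{t+1}(s)-V(s)=\tfrac13\sum_{u>t}\beta^uz_u(s)^3\le\tfrac1{24}B\beta^t\omega_t(s)^3.$$
Since $U_{t+1}\ge V$ at $s\pm\beta^t$, we get $z_t(s)\ge\Delta_tV(s)-B\omega_t(s)^3/24$. The remaining inequalities follow from Lemma 5.1(iii) and strict convexity. □

Let $(a_t^*)$ be the *reference process*, generated by the scheme $y_t=z_t(S_t^*)$. By (5.3) and Lemma 5.1(ii), its trading probabilities are bounded by a summable sequence. Hence $S^*\in Z$ almost surely, and each point of $Z$ has positive probability.

**The prior $\mu$ is the distribution of $V'(S^*)$.** The type set is thus $V'(Z)$, and Lemma 5.1(i) gives the required bound on $|\theta|$.

**Proposition 5.3.** *$G^\infty(\mu)$ has a Bayesian equilibrium.*

*Proof.* Type $\theta$ privately draws a sequence from the law of $(a_t^*)$ given $V'(S^*)=\theta$, and plays it regardless of the others' actions. At stage $t$, with $s=S_t$ and $z=z_t(s)$, the others play as follows.

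- The dealer charges the fee with probability $z$. His mean price is $\bar p=[U_{t+1}(s+\beta^t)-U_{t+1}(s-\beta^t)]/(2\beta^t)$, which lies in $[-2,2]$.
- The clerk chooses $E[c_j]=z^j$.
- The auditor uses the dealer's mixed action for $(p',f')$ and chooses $b$ uniformly.

Given the public history, $E[a]=0$ and $E|a|=z^2$. So every action of every uninformed player yields $0$, also after his own deviations.

By (5.2), the trader's expected discounted cost of action $a$ is
$$\beta^t\big(\bar pa+z|a|-\tfrac13z^3\big)=U_{t+1}(s+a\beta^t)-U_t(s).$$
These costs telescope, so any sequence of trades gives type $\theta$ the payoff $\theta S-V(S)+U_0(0)$. This is maximal when $V'(S)=\theta$. □

## 6 Preliminary Analysis of the Repeated Game

In this section and the next, public randomization may be present or absent. Let $\mathcal F_t$ denote the public history at stage $t$, before actions are chosen. Let $y_t$ be the probability with which the dealer's strategy charges the fee at that history.

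**Proposition 6.1.** *Take any discrete prior on $\{|\theta|\le(1-\beta)/10\}$, possibly degenerate, and any Bayesian equilibrium. Almost surely, for all $t$,*
$$P(a_t=1\mid\mathcal F_t)=P(a_t=-1\mid\mathcal F_t)=\tfrac12y_t^2,\qquad y_t<1,\qquad E[c_{3,t}\mid\mathcal F_t]=y_t^3.\tag{6.1}$$
*The trader's ex ante payoff is*
$$E\Big[\theta S-\frac23\sum_t\beta^ty_t^3\Big].\tag{6.2}$$

*Proof.* By Lemma 4.1(i), each uninformed player can secure $0$ from any stage on. Their conditional continuation payoffs are therefore almost surely nonnegative. They sum to zero, so each is zero.

Suppose that on an $\mathcal F_t$-event of positive probability the auditor had an action with positive expected stage payoff. He could play it and secure $0$ afterwards, which would be profitable. So Lemma 4.1(ii) applies at almost every history.

Write $d_t=E[a_t\mid\mathcal F_t]$. The trader's expected stage payoff given $\mathcal F_t$ is then
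$$E[\theta a_t\mid\mathcal F_t]-2|d_t|-\tfrac23y_t^3.\tag{6.3}$$
His continuation payoff given $\mathcal F_t$, discounted to stage $t$, is thus at most $\frac1{10}-\frac23y_t^3$. It is also nonnegative, because all types could abstain forever. Hence $y_t<1$.

If $d_t\ne0$, the price is $2\operatorname{sign}(d_t)$. All types could then play $-\operatorname{sign}(d_t)$ and abstain afterwards, earning at least $2-1-\frac1{10}>\frac1{10}$. So $d_t=0$ almost surely. This proves (6.1), and summing (6.3) gives (6.2). □

*Proof of Theorem 2.1(a).* If $\theta$ is deterministic, then $E[\theta S]=0$ by (6.1). The payoff (6.2) must be nonnegative, so $y_t=0$ almost surely for all $t$. □

## 7 Proof That No Equilibrium Converges

Fix any Bayesian equilibrium for the prior $\mu$ of Section 5. Define
$$v=U_0(0)+E_\mu\Big[\max_{|s|\le B}\big(\theta s-V(s)\big)\Big].$$

**Lemma 7.1.** *The trader's ex ante equilibrium payoff is at most*
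$$v-\sum_t\beta^tE\big[g(y_t,z_t(S_t))\big].$$
*Moreover, for the reference process and $\theta=V'(S^*)$,*
$$v=E\sum_t\beta^t\Big(\theta a_t^*-\tfrac23z_t(S_t^*)^3\Big).\tag{7.1}$$

*Proof.* By (6.1) and (5.2),
$$E[U_{t+1}(S_{t+1})\mid\mathcal F_t]-U_t(S_t)-\tfrac23\beta^ty_t^3=-\beta^tg(y_t,z_t(S_t)).$$
Summing over $t$ shows that (6.2) equals
$$E[\theta S-V(S)]+U_0(0)-\sum_t\beta^tE\big[g(y_t,z_t(S_t))\big].$$
This gives the bound. The same computation applies to the reference process. There the $g$-terms vanish and $S^*$ maximizes $\theta s-V(s)$, which gives (7.1). □

For the opposite bound, we would like the trader to deviate to the reference process. The difficulty is that this may require a trade at a history where $y_t=0$. Such a trade is detected, and a Bayesian equilibrium may punish it arbitrarily. However, that trade pays no fee, and Lemma 5.1(iii) makes the saving exceed the loss of all later gains.

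**Lemma 7.2.** *The trader's ex ante equilibrium payoff is at least $v$.*

*Proof.* Consider the following deviation. Type $\theta$ privately draws $(a_t^*)$ from the law of the reference process given $V'(S^*)=\theta$. Let
$$\tau=\inf\{t:a_t^*\ne0\text{ and }y_t=0\}.$$
He plays $a_t^*$ for $t\le\tau$ and abstains afterwards. All expectations in this proof refer to the deviation. Abbreviate $z_t=z_t(S_t^*)$ and $\omega_t=\omega_t(S_t^*)$, and put
$$\nu_t=E[\theta a_t^*\mid a_0^*,\dots,a_{t-1}^*]-\tfrac23z_t^3.$$
By (7.1), $v=E\sum_t\beta^t\nu_t$.

*Payoffs up to $\tau$.* The law of the public history at stage $t$, restricted to $\{\tau\ge t\}$, is absolutely continuous with respect to its equilibrium law. This follows by induction on $t$: before $\tau$ the trader either abstains or trades when $y_t>0$, and by (6.1) each such action has positive conditional probability in equilibrium. Hence $E[c_{3,t}\mid\mathcal F_t]=y_t^3$ almost surely on $\{\tau\ge t\}$.

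On this event, the public history carries no information about $(a_u^*)_u$ beyond $a_0^*,\dots,a_{t-1}^*$. So $a_t^*$ has conditional mean $0$, is nonzero with conditional probability $z_t^2$, and is conditionally independent of the others' current actions. The trader's conditional stage payoff is therefore
$$\nu_t+\tfrac23z_t^3-y_tz_t^2+\tfrac13y_t^3=\nu_t+g(z_t,y_t).$$

Let $D_t=\{\tau\ge t,\ y_t=0\}$. We have $g\ge0$ and $g(z,0)=\frac23z^3$, and the payoffs after $\tau$ are nonnegative. So the deviation yields at least
$$v+\frac23\sum_t\beta^tE[1_{D_t}z_t^3]-E\sum_{u>\tau}\beta^u\nu_u.\tag{7.2}$$

*Gains forgone after $\tau$.* Let $u>t$. By (5.1) and (5.3), $|\theta-V'(S_t^*)|\le\omega_t$ and $z_u\le\omega_t/2$. Since $a_u^*$ has conditional mean zero,
$$\nu_u\le E\big[(\theta-V'(S_t^*))\,a_u^*\,\big|\,a_0^*,\dots,a_{u-1}^*\big]\le\omega_tz_u^2\le\tfrac14\omega_t^3.$$
Using (5.3) again,
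$$\sum_{u>t}\beta^u\nu_u\le\tfrac14B\beta^t\omega_t^3\le\tfrac12\beta^tz_t.$$
Finally, $P(\tau=t\mid\mathcal F_t)=1_{D_t}z_t^2$. Hence
$$E\sum_{u>\tau}\beta^u\nu_u\le\frac12\sum_t\beta^tE[1_{D_t}z_t^3],$$
and (7.2) is at least $v$. □

*Proof of Theorem 2.1(b).* Existence is Proposition 5.3. In any Bayesian equilibrium, Lemmas 7.1 and 7.2 force
$$y_t=z_t(S_t)\quad\text{almost surely, for every }t.$$

By (5.3) and Lemma 5.1(ii), a trade occurs at stage $t$ with probability at most $K^2/(t+1)^2$. So there are almost surely finitely many trades, and $S_t$ is eventually equal to some $s\in Z$. By (5.3) and Lemma 5.1(iv), $\liminf_t ty_t>0$. Thus $\sum_ty_t=\infty$ almost surely.

The conditional Borel–Cantelli lemma states that events $A_t\in\mathcal F_{t+1}$ occur infinitely often almost surely on $\{\sum_tP(A_t\mid\mathcal F_t)=\infty\}$. So the fee is almost surely charged infinitely often. Every type has positive prior probability, so this also holds conditional on each type.

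The event that the fee is charged infinitely often thus has probability one under $P_\eta^{\vec\theta,t}$, almost surely. By part (a) it has probability zero under every equilibrium of the true game. This proves the singularity. □

## 8 Finitely Many Types

Now let $T=\bigcup_kT^k$ be finite. The idea is that the surviving types can either play alike forever, or else one of them is soon ruled out by an action which is strictly bad for it. In the first case we want to switch to the common play. The prospect of that switch changes earlier incentives, and with them the set of survivors. We therefore make the probability of a switch depend continuously on how strictly the other types have been ruled out.

**Definition 8.1.** A set $\Theta\subseteq T$ is *poolable* if there are type-independent profiles $\pi$ and $x$, where $\pi$ may use the public signals and $x$ does not, such that:

(i) for each $k$ and each $\theta\in\Theta\cap T^k$, the strategy $\pi^k$ is a best reply of type $\theta$ to $\pi^{-k}$;

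(ii) $\pi$ agrees with $x$ after every action history of positive $P_x$-probability.

Let $\mathcal S$ be the family of poolable sets, which contains $\emptyset$. For each $\Theta\in\mathcal S$ fix such a profile $\pi_\Theta$. For every $\theta\in T^k$, whether in $\Theta$ or not, let $W_\Theta^\theta$ be its best-reply payoff against $\pi_\Theta^{-k}$.

**Lemma 8.2.** *If all coordinates of $\vec\theta$ lie in $\Theta\in\mathcal S$, then $P_{\pi_\Theta}=P_\sigma$ for an equilibrium $\sigma$ of $G^\infty(\vec\theta)$ that does not use the signals.*

*Proof.* Let $\sigma$ follow the profile $x$ of Definition 8.1. If a single player uses an action outside its support, the others hold his true type to its stage minmax value forever. Then $P_\sigma=P_x=P_{\pi_\Theta}$.

A deviation against $\sigma^{-k}$ can be copied against $\pi_\Theta^{-k}$ up to and including the first unsupported action, and continued with stage best replies. These earn at least the minmax value, so the copy earns at least as much as the original deviation. By (i), the copy is not profitable. □

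A *plan* $\xi=(x,q)$ consists of maps $x^k:H_*\to\Delta(A^k)$ and $q:H_*\to\Delta(\mathcal S\cup\{*\})$. It defines a type-independent profile $\pi(\xi)$ as follows. Until a switch occurs, the signal at action history $h$ is used to draw from $q(h)$. If $*$ is drawn, $x(h)$ is played. If $\Theta$ is drawn, the players *switch* permanently to $\pi_\Theta$, starting at the current stage. (One uniform signal can be split into two independent ones.)

For $\theta\in T^k$, the best-reply values against $\pi(\xi)^{-k}$ before a switch form the unique bounded solution of
$$W^\theta(h)=q(h)[*]\max_{a^k}Q^\theta(h,a^k)+\sum_{\Theta\in\mathcal S}q(h)[\Theta]\,W_\Theta^\theta,$$
$$Q^\theta(h,a^k)=\sum_{a^{-k}}x^{-k}(h)[a^{-k}]\,\big(r^\theta(a)+\beta W^\theta(h,a)\big).$$
Define the *regret*
$$\rho^\theta(h,a^k)=\max Q^\theta(h,\cdot)-Q^\theta(h,a^k).$$
Plans form a compact metrizable space in the product topology. Values and regrets are continuous in the plan, being uniform limits of their finite-horizon versions.

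**Lemma 8.3.** *There is $n\in\mathbb N$ such that, for every plan $\xi$ and every $\Theta\notin\mathcal S$, the following event has probability at least $1/n$ under $\pi(\xi)$: during the first $n$ stages, either a switch occurs, or some player $k$ takes an action with regret at least $1/n$ for some type in $\Theta\cap T^k$.*

*Proof.* Otherwise there is a counterexample $(\xi_n,\Theta_n)$ for each $n$. Pass to a subsequence with $\Theta_n=\Theta$ and $\xi_n\to\xi=(x,q)$.

We claim that $q(h)[*]=1$ whenever $P_x(h)>0$. Suppose this holds for the proper prefixes of $h$. Then the probability under $\pi(\xi_n)$ of reaching $h$ without a switch tends to $P_x(h)>0$. The probability of a switch in the first $n$ stages tends to zero. So $q(h)[*]=1$, and the claim follows by induction.

Next let $P_x(h)>0$ and $x^k(h)[a^k]>0$. Under $\pi(\xi_n)$, the probability of reaching $h$ and playing $a^k$ without a switch has a positive limit. So for large $n$ the regret of $a^k$ at $h$ is below $1/n$ for all $\theta\in\Theta\cap T^k$. By continuity, it is zero under $\xi$.

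Along the path of $\pi(\xi)$ we therefore have
$$W^\theta(h)=E_{x(h)}\big[r^\theta(a)+\beta W^\theta(h,a)\big]\quad\text{for all }\theta\in\Theta.$$
Each such type thus obtains its best-reply value $W^\theta(\emptyset)$ by following $\pi(\xi)$. The pair $(\pi(\xi),x)$ shows that $\Theta$ is poolable, a contradiction. □

*Proof of Theorem 2.2.* For a plan, a type $\theta\in T^k$, and $h=(a_0,\dots,a_{t-1})$, define the undiscounted cumulative regret
$$R^\theta(h)=\sum_{u<t}\rho^\theta(h|_u,a_u^k).$$

*A fixed point.* Consider triples $(\eta,x,q)$, where $(x,q)$ is a plan and $\eta^\theta:H_*\to\Delta(A^k)$ for each $\theta\in T^k$. Associate with such a triple all $(\tilde\eta,\tilde x,\tilde q)$ which satisfy, at every $h$:

- $\tilde\eta^\theta(h)$ is supported on the actions of zero regret for $\theta$ under $(x,q)$;
- $\tilde x^k(h)$ satisfies (2.1) for $\eta$;
- for each $\Theta\in\mathcal S$,
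$$\tilde q(h)[\Theta]=\frac1{2|\mathcal S|}\min\big(\{1\}\cup\{R^\theta(h):\theta\notin\Theta\}\big),\tag{8.1}$$
with the remaining probability on $*$.

The domain is a countable product of simplices. The correspondence has nonempty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem it has a fixed point $(\eta,x,q)$. Put $\xi=(x,q)$.

At the fixed point, $w^\theta(h)>0$ implies $R^\theta(h)=0$. Hence (8.1) gives
$$w^\theta(h)>0\ \text{ and }\ q(h)[\Theta]>0\quad\Longrightarrow\quad\theta\in\Theta.\tag{8.2}$$

*The equilibrium.* Switches are drawn according to $q$. Before a switch, type $\theta\in T^k$ plays $\eta^\theta$. After a switch to $\Theta$, it plays $\pi_\Theta^k$ if $\theta\in\Theta$, and a best reply to $\pi_\Theta^{-k}$ otherwise.

Given the action history, the draws carry no information about types. So whatever Player $k$ does, his opponents behave on average according to $x^{-k}$ before a switch. After a switch to $\Theta$, their types almost surely lie in $\Theta$, by (8.2). Player $k$ thus faces $\pi(\xi)^{-k}$.

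Each of his types uses only zero-regret actions before a switch and a best reply afterwards, so it attains $W^\theta(\emptyset)$. The profile is therefore a Bayesian equilibrium, and its public play is that of $\pi(\xi)$.

Let $N$ be the time of the switch. On $\{N<\infty\}$, assertion (b) follows from (8.2) and Lemma 8.2.

*The time of the switch.* Take $n$ from Lemma 8.3, and put
$$\gamma=\frac1{2n|\mathcal S|},\qquad\Theta(h)=\{\theta\in T:R^\theta(h)<1/n\}.$$
The set $\Theta(h)$ can only shrink along a play. Suppose $h$ is reached without a switch.

If $\Theta(h)$ is poolable, then by (8.1) a switch occurs at once with probability at least $\gamma$. If it is not, apply Lemma 8.3 to the continuation of $\xi$ after $h$. In either case, with conditional probability at least $\gamma$, the next $n$ stages bring a switch or a strict shrinking of $\Theta(h)$.

The set can shrink at most $|T|$ times. Hence, from any history without a switch, a switch occurs within $n(|T|+1)$ stages with probability at least $\gamma^{|T|+1}$. Neither $n$ nor $\gamma$ depends on $\mu$, so (a) follows. □

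*Proof of Proposition 2.3.* Fix a Bayesian equilibrium with average strategies $x$. Among the histories of positive probability, choose $h$ for which $\Theta=\{\theta:w^\theta(h)>0\}$ has the fewest elements. No extension of $h$ with positive probability eliminates a type. So at $h$ and at all such extensions, every $\theta\in\Theta\cap T^k$ uses every action in the support of $x^k$.

These actions are therefore optimal for $\theta$ against $x^{-k}$. With discounting, a strategy which almost surely uses only optimal actions is a best reply. Hence the continuation of $x$ after $h$ is an equilibrium of $G^\infty(\vec\theta)$ for every $\vec\theta$ with coordinates in $\Theta$. So are its later continuations on the path.

Given $h$ and such a $\vec\theta$, the true law of play is absolutely continuous with respect to the law induced by this continuation. By [Blackwell and Dubins (1962)], if $P\ll Q$ then the total variation distance between their conditional laws of the future tends to zero $P$-almost surely. Exact convergence therefore holds almost surely on the event that $h$ occurs. □

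## 9 Appendix: Proof of Lemma 5.1

For $0<x\le2B$, let
$$\ell(x)=\frac1{2+\ln(2B/x)},$$
and put $\ell(0)=0$. This function is increasing and at most $\frac12$. Define $\psi(x)=\int_0^{|x|}\ell$ on $[-2B,2B]$. Then $\psi$ is strictly convex and $C^1$, and $\psi'$ is absolutely continuous with derivative
$$\varphi(x)=\frac{\ell(|x|)^2}{|x|}.$$
On $(0,2B]$ the derivative of $1/\varphi$ is $\ell^{-1}(\ell^{-1}-2)\ge0$, where $\ell^{-1}=1/\ell$. So $\varphi$ decreases in $|x|$. Since $\ell$ increases, we also have $\varphi(x/3)\le3\varphi(x)$.

Put $\delta=B\beta^t$, and take $x$ with $d:=|x|+\delta\le2B$. Let
$$m=\psi'(x+\delta)-\psi'(x-\delta)=\int_{x-\delta}^{x+\delta}\varphi.$$
As $\varphi$ is even and decreasing in $|x|$,
$$m\le2\ell(\delta)\le1.\tag{9.1}$$
For the same reason,
$$\Delta_t\psi(x)=\frac1{2\beta^t}\int_{-\beta^t}^{\beta^t}(\beta^t-|u|)\,\varphi(x+u)\,du\ge\frac{\delta\,\varphi(d)}{2B}.$$

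If $|x|\ge2\delta$, then $|x|-\delta\ge d/3$, so $m^2\le m\le6\delta\varphi(d)$. If $|x|<2\delta$, then $d<3\delta$, so $m^2\le4\ell(d)^2=4d\varphi(d)\le12\delta\varphi(d)$. In both cases,
$$m^2\le24B\,\Delta_t\psi(x).\tag{9.2}$$

Enumerate $Z=\{s_1,s_2,\dots\}$, let $\kappa=1/(5B)$, and define
$$V(s)=\kappa\sum_{j\ge1}2^{-j}\,\psi(s-s_j).$$
This function is strictly convex and $C^1$ with $|V'|\le\kappa/2$, which is (i).

For $s\in I_t$, the estimates above apply to every $x=s-s_j$. By (9.1), $\omega_t(s)\le2\kappa\,\ell(B\beta^t)\le\kappa$, which gives (ii).

By Jensen's inequality and (9.2), $\omega_t(s)^2\le24B\kappa\,\Delta_tV(s)$. Hence
$$B\,\omega_t(s)^3\le24B^2\kappa^2\,\Delta_tV(s)\le\Delta_tV(s),$$
which is (iii).

Finally, every summand of $V$ is convex. So for all large $t$,
$$\Delta_tV(s_j)\ge\kappa2^{-j}\,\frac{\psi(\beta^t)}{\beta^t}\ge\kappa2^{-j-1}\,\ell(\beta^t/2).$$
Since $t\,\ell(\beta^t/2)\to1/\ln(1/\beta)$, this gives (iv). □
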